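\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\rrd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\head}[1]{\par\vspace{.1cm}\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\par\vspace{.1cm}\noindent\emph{#1}\ }

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[On the slowest convergence of minimum energy control]
{On the Slowest Convergence to the Infinite-horizon Minimum Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

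\begin{document}

\begin{abstract}
We ask how slowly the finite-horizon minimum control energy of a controllable linear time-invariant system can approach its limit, given only the distances from the eigenvalues to the imaginary axis. For initial states produced by a unit impulse at the input, we show that the worst case, at every horizon and over any number of inputs, is a single-input system with real eigenvalues. If all the distances are at least $\epsilon>0$, the optimal bound is given by the law of the largest eigenvalue of a complex Wishart matrix. The proof rests on a comparison theorem between complex and real exponential sums.
\end{abstract}

\maketitle

\section{Introduction}

Let $(A,B)\in\C^{n\times n}\times\C^{n\times m}$ be a controllable pair, and consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t).
\end{equation}
The least energy $\int_0^T\|u(t)\|^2\rrd t$ that brings a state $x_0$ to the origin at time $T$ equals $x_0^\dagger W_{A,B}(T)^{-1}x_0$, where
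$$
W_{A,B}(T):=\int_0^T e^{-At}BB^\dagger e^{-A^\dagger t}\rrd t .
$$
Belabbas and Chen~\cite[Theorem~2.1 and Proposition~2.2]{BC} identify the limit $K$ of $W_{A,B}(T)^{-1}$ as $T\to\infty$. It solves
\begin{equation}\label{eq:ric}
A^\dagger K+KA-KBB^\dagger K=0,
\end{equation}
and the eigenvalues of $A_K:=A-BB^\dagger K$ are obtained from those of $A$ by the rule
\begin{equation}
a+\ri b\ \mapsto\ -|a|+\ri b. \tag{$\star$}
\end{equation}
They also observe numerically~\cite[Figure~2]{BC} that the convergence slows down when a Jordan block with a real eigenvalue is moved toward the imaginary axis.

This experiment raises a question. With the distances to the axis held fixed, can a system whose modes oscillate converge more slowly still? Asymptotic results in $T$, such as those of~\cite{BC,CWW}, do not decide this, since they hold for a fixed system. We answer the question for every finite $T$.

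The norm of $W_{A,B}(T)^{-1}-K$ takes any positive value under a rescaling of the state. We therefore measure the difference on the states $Bv$, with $\|v\|=1$, which are the ones that a unit impulse produces from rest.

\begin{definition}[Excess energy]
The \emph{excess energy} of $(A,B)$ at horizon $T$ is
$$
e_{A,B}(T):=\big\|B^\dagger\big(W_{A,B}(T)^{-1}-K\big)B\big\|.
$$
\end{definition}

This quantity does not depend on the choice of state coordinates.

\begin{problem}[Slowest convergence]\label{prob}
Given $T>0$ and $r\in[0,\infty)^n$, maximize $e_{A,B}(T)$ over all $m\geq 1$ and all controllable pairs $(A,B)$ such that the eigenvalues of $A$ lie at distances $r_1,\ldots,r_n$ from the imaginary axis.
\end{problem}

Let $A_r$ be the bidiagonal matrix with $-r_1,\ldots,-r_n$ on the diagonal and ones above it, and let $b_0:=[0;\ldots;0;1]$. The pair $(A_r,b_0)$ is a cascade of first-order systems, and it is controllable.

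\begin{theorem}\label{th:main}
For every $T>0$ and $r\in[0,\infty)^n$, the pair $(A_r,b_0)$ solves Problem~\ref{prob}. A single-input pair meeting the constraints is a maximizer if and only if all the eigenvalues of $A$ have the same imaginary part. The maximal value is strictly decreasing in each~$r_j$.
\end{theorem}

In particular, a single Jordan block is the slowest among all systems whose eigenvalues are at distance at least $\epsilon$ from the axis. We evaluate its excess energy in Corollary~\ref{cor:gap}. There we also deduce a bound valid for all initial states, which we do not claim to be optimal.

\head{Extension to a cost on the state.}
Add the term $\int_0^T x^\dagger Mx\,\rrd t$, with $M\geq 0$, to the energy, and keep the constraint $x(T)=0$. Let $K$ now be a Hermitian solution of $A^\dagger K+KA+M-KBB^\dagger K=0$ such that the eigenvalues of $A-BB^\dagger K$ have real parts $-r_j\leq 0$. The argument of Subsection~\ref{ssec:main} applies without change. It shows that the optimal cost from $x_0=Bv$ exceeds $x_0^\dagger Kx_0$ by at most $e_{A_r,b_0}(T)\|v\|^2$.

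\head{The difficulty with imaginary parts.}
For a single input, the excess energy is the best constant in an inequality $|f(0)|^2\leq\kappa\int_0^T|f|^2$ for exponential sums $f$ with given exponents. For \emph{real} exponents, such constants can be compared by counting sign changes. This technique goes back to Pinkus and Smith; see~\cite{BE,Erd} and, for uses in stability theory,~\cite{Pro}. It is not available for complex exponents, and the constant is not monotone in their imaginary parts. Already for the eigenvalues $\pm\ri\omega$, we have
$$
e_{A,B}(T)=\frac2T\cdot\frac{1-\sinc(2\omega T)}{1-\sinc^2(\omega T)},\qquad\sinc s:=\frac{\sin s}{s},
$$
which has infinitely many local maxima in $\omega$.

The closest results that we know of for complex exponents concern all sums whose exponents have nonnegative real parts. K\'os~\cite{Kos} proved $\kappa\leq4n^2/T$. Denisov~\cite{Den} obtained $\pi^2n^2/(4T)$ for imaginary exponents, and Erd\'elyi~\cite{Erd} extended this bound to the whole class and suggested that $n^2/T$ is the truth. The latter bound follows from the limiting case $r=0$ of Theorem~\ref{th:main}; our subject is the exact maximum for each $r$. For imaginary exponents, Zhang~\cite{Zha} raises the related question of whether coalescing frequencies are extremal for extrapolation. That clustered eigenvalues make control expensive is quantified, by other means, in~\cite{Ols}.

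\head{Outline of the proof.}
Section~\ref{sec:results} states the comparison theorem for exponential sums (Theorem~\ref{th:comp}), and Section~\ref{sec:control} derives the results on control from it. The rest of the paper proves Theorem~\ref{th:comp}. Section~\ref{sec:id} gives a first-order differential identity, in the exponents, for the endpoint values of the reproducing kernel. Section~\ref{sec:real} studies this identity for real exponents. Section~\ref{sec:proof} turns it into a maximum principle. Two choices make the induction on $n$ work: we carry along a second inequality, which involves both endpoints, and we maximize over the real parts as well as the imaginary parts.

\head{Notations.}
We write $Z^\dagger$ for the conjugate transpose of $Z$, $\|Z\|$ for its spectral norm, and $\bfo$ for $(1,\ldots,1)$. Eigenvalues are listed with multiplicity. For $\lambda\in\C^n$, we always write $\lambda=r+\ri\omega$ with $r,\omega\in\R^n$. We let $s_+:=\max(s,0)$. A prime on a quantity that depends on the horizon denotes its derivative in $T$.

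\section{Main Results}\label{sec:results}

For $\lambda\in\C^n$, let $E_\lambda$ be the $n$-dimensional space of solutions of $\prod_{j}(\frac{\rrd}{\rrd t}-\lambda_j)f=0$, with the inner product of $\mathrm{L}^2([0,T])$. Given an orthonormal basis $\varphi_1,\ldots,\varphi_n$, its reproducing kernel is $k(t,s):=\sum_i\varphi_i(t)\overline{\varphi_i(s)}$. We set
$$
\kappa(\lambda;T):=k(0,0),\qquad
h(\lambda;T):=\frac{k(0,0)+k(T,T)}2,\qquad
q(\lambda;T):=k(T,0).
$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:extremal}
\kappa=\max_{0\neq f\in E_\lambda}\frac{|f(0)|^2}{\int_0^T|f|^2\rrd t}
\qquad\mbox{and}\qquad |q|\leq h .
\end{equation}

Let $Y(t)$ be a row vector whose entries form a basis of $E_\lambda$, and let $G(T):=\int_0^TY^\dagger Y\rrd t$. Then, $k(t,s)=Y(t)G(T)^{-1}Y(s)^\dagger$. The basis with standard initial data at $t=0$ is entire in $\lambda$. Hence, $\kappa$, $h$, and $q$ are real-analytic in $(r,\omega,T)$, also where exponents coincide. We have
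\begin{equation}\label{eq:basic}
h=\kappa+\sum_jr_j,\qquad h'=\kappa'=-|q|^2,\qquad(\log\det G)'=\kappa+2\sum_jr_j .
\end{equation}
Indeed, $k(T,T)-k(0,0)=2\re\sum_i\langle\dot\varphi_i,\varphi_i\rangle=2\sum_jr_j$, because differentiation acts on $E_\lambda$ with trace $\sum_j\lambda_j$. The two derivatives then follow from $G'=Y(T)^\dagger Y(T)$.

The core of the paper is the following result, in which the real parts may have any sign.

\begin{theorem}\label{th:comp}
For every $n\geq1$, $\lambda=r+\ri\omega\in\C^n$, and $T>0$,
\begin{align}
h(\lambda;T)&\leq h(r;T),\label{eq:c1}\\
h(\lambda;T)+|q(\lambda;T)|&\leq h(r;T)+|q(r;T)|.\label{eq:c2}
\end{align}
In either inequality, equality holds if and only if $\omega_1=\cdots=\omega_n$.
\end{theorem}

By~\eqref{eq:basic}, inequality~\eqref{eq:c1} says that $\kappa(\lambda;T)\leq\kappa(r;T)$. The analogous inequality for $|q|$ alone is false. For $\lambda=(\ri,-\ri)$, one finds $q=2(T\cos T-\sin T)/(T^2-\sin^2T)$, whose modulus exceeds $|q(0;T)|=2/T$ for $T$ slightly less than $\pi$.

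We also need the following fact about real exponents. Apart from strictness, it is contained in~\cite{Erd}; a proof is included in Section~\ref{sec:real}.

\begin{proposition}\label{prop:mono}
For $r\in\R^n$, we have $|\partial_{r_j}h(r;T)|<1$, so $\kappa(r;T)$ is strictly decreasing in each $r_j$. Moreover, $\kappa(0;T)=h(0;T)=n^2/T$.
\end{proposition}

We now turn to the consequences. Let
\begin{equation}\label{eq:Fn}
F_n(s):=\frac{\det\big[\int_0^st^{i+j}e^{-t}\rrd t\big]_{0\leq i,j<n}}{\det\big[(i+j)!\big]_{0\leq i,j<n}} .
\end{equation}
By Andr\'eief's identity, $F_n(s)$ is the mass that the probability density on $[0,\infty)^n$ proportional to $\prod_{i<j}(t_i-t_j)^2\prod_ie^{-t_i}$ gives to $[0,s]^n$. Thus, $F_n$ is the distribution function of the largest eigenvalue of $ZZ^\dagger$, for $Z$ an $n\times n$ matrix of independent standard complex Gaussians. Johansson~\cite{Joh} proved that, for every $s\in\R$,
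\begin{equation}\label{eq:TW}
\lim_{n\to\infty}F_n\big(4n+2^{4/3}n^{1/3}s\big)=F_{\mathrm{TW}}(s),
\end{equation}
where $F_{\mathrm{TW}}$ is the GUE Tracy--Widom distribution function, which is smooth and positive.

\begin{corollary}[The case of a spectral gap]\label{cor:gap}
Let $(A,B)$ be controllable, with all the eigenvalues of $A$ at distance at least $\epsilon>0$ from the imaginary axis. Let $X:=\int_0^\infty e^{A_Kt}BB^\dagger e^{A_K^\dagger t}\rrd t$. Then, the following hold:
\begin{enumerate}
\item For every $T>0$,
$$
e_{A,B}(T)\leq\frac{\rrd}{\rrd T}\log F_n(2\epsilon T)=:e^*_{n,\epsilon}(T),
$$
with equality for the Jordan block $(A_{\epsilon\bfo},b_0)$.
\item For every $T>0$,
$$
0<W_{A,B}(T)^{-1}-K\leq\frac{1-F_n(2\epsilon T)}{F_n(2\epsilon T)}\,X^{-1}.
$$
If $m=1$, then $\det\big(I+X(W_{A,B}(T)^{-1}-K)\big)\leq1/F_n(2\epsilon T)$, and the Jordan block attains this last bound.
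\item For every $s\in\R$,
$$
\lim_{n\to\infty}\frac{(2n)^{1/3}}{\epsilon}\,e^*_{n,\epsilon}\Big(\frac{2n+(2n)^{1/3}s}{\epsilon}\Big)=\frac{\rrd}{\rrd s}\log F_{\mathrm{TW}}(s).
$$
\end{enumerate}
\end{corollary}

The determinant of the Gramian measures the volume of the set of states that can be brought to the origin with unit energy. Theorem~\ref{th:comp} gives a comparison of these volumes in the manner of the Bishop--Gromov inequality.

\begin{corollary}[Volume comparison]\label{cor:vol}
Let $(A,b)$ and $(\tilde A,\tilde b)$ be controllable single-input pairs such that the eigenvalues of $\tilde A$ are the real parts of those of $A$. Then, the ratio $\det W_{A,b}(T)/\det W_{\tilde A,\tilde b}(T)$ is constant in $T$ if the eigenvalues of $A$ have a common imaginary part, and is strictly decreasing otherwise.
\end{corollary}

\section{Proof of Theorem~\ref{th:main} and of the corollaries}\label{sec:control}

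In this section, we take Theorem~\ref{th:comp} and Proposition~\ref{prop:mono} for granted.

\subsection{Proof of Theorem~\ref{th:main}}\label{ssec:main}
We first complete the square, as in~\cite[Proposition~3.1]{BC}. If $u$ steers~\eqref{eq:sys} from $x_0$ to $x(T)=0$, then~\eqref{eq:ric} gives
$$
\int_0^T\|u\|^2\rrd t=x_0^\dagger Kx_0+\int_0^T\|u+B^\dagger Kx\|^2\rrd t .
$$
The functions $u+B^\dagger Kx$ so obtained are exactly the controls that steer the controllable pair $(A_K,B)$ from $x_0$ to $0$. Minimizing both sides, we obtain
\begin{equation}\label{eq:diff}
W_{A,B}(T)^{-1}-K=W_{A_K,B}(T)^{-1}.
\end{equation}

Let $\lambda$ list the eigenvalues of $-A_K^\dagger$. By~$(\star)$, we have $\lambda=r+\ri\omega$, where $\omega$ lists the imaginary parts of the eigenvalues of $A$. For $y\in\C^n$, let $f_y(t):=B^\dagger e^{-A_K^\dagger t}y$. By the Cayley--Hamilton theorem, $v^\dagger f_y\in E_\lambda$ for every $v\in\C^m$. If $\|v\|=1$, then~\eqref{eq:extremal} yields
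$$
v^\dagger B^\dagger W_{A_K,B}(T)^{-1}Bv=\max_{y\neq0}\frac{|v^\dagger f_y(0)|^2}{\int_0^T\|f_y\|^2\rrd t}\leq\kappa(\lambda;T).
$$
For $m=1$, this is an equality, since $y\mapsto f_y$ is injective by controllability and hence onto $E_\lambda$. Therefore,
$$
e_{A,B}(T)\leq\kappa(\lambda;T)\leq\kappa(r;T)=e_{A_r,b_0}(T),
$$
where the first inequality is an equality for $m=1$. The description of the single-input maximizers follows from the equality case of Theorem~\ref{th:comp}, and the monotonicity from Proposition~\ref{prop:mono}.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:gap}}
Keep $\lambda$ and $f_y$ as above, so that $r_j\geq\epsilon$. For an interval $J$, let $G_J:=\int_JY^\dagger Y\rrd t$. Translation by $T$ acts on $E_\lambda$ with determinant $e^{T\sum_j\lambda_j}$. Hence,
$$
\rho(\lambda;T):=\frac{\det G_{[0,T]}}{\det G_{(-\infty,T]}}
=\frac{\det G_{[0,T]}}{e^{2T\sum_jr_j}\det G_{(-\infty,0]}}
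=\frac{\det G_{[-T,0]}}{\det G_{(-\infty,0]}} .
$$
The middle expression and~\eqref{eq:basic} give $(\log\rho)'=\kappa$. The last expression shows that $\rho\to1$ as $T\to\infty$. Evaluated in the basis $(-t)^ie^{\epsilon t}$, it also shows that $\rho(\epsilon\bfo;T)=F_n(2\epsilon T)$. Thus, $\kappa(\epsilon\bfo;T)=e^*_{n,\epsilon}(T)$, and item~1 follows from Theorem~\ref{th:main}.

\step{Proof of item~2.}
Integrating the inequality $\kappa(\lambda;t)\leq\kappa(\epsilon\bfo;t)$ over $t\geq T$, we find
\begin{equation}\label{eq:det}
\det\big(I+G_{(-\infty,0]}G_{[0,T]}^{-1}\big)=\frac1{\rho(\lambda;T)}\leq\frac1{F_n(2\epsilon T)}=:1+c .
\end{equation}
For $m=1$, we may take $Y(t)=B^\dagger e^{-A_K^\dagger t}$. Then, by~\eqref{eq:diff}, inequality~\eqref{eq:det} is the claimed bound on the determinant, and it is an equality for $\lambda=\epsilon\bfo$.

For any $m$, the eigenvalues of $G_{(-\infty,0]}G_{[0,T]}^{-1}$ are positive, so each is at most $c$. This means that $\int_{-\infty}^0|f|^2\leq c\int_0^T|f|^2$ for all $f\in E_\lambda$. Applying this to the entries of $f_y$ and summing, we obtain $X\leq c\,W_{A_K,B}(T)$. It remains to invert and use~\eqref{eq:diff}.

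\step{Proof of item~3.}
The expression under the limit is the derivative of the function $s\mapsto\log F_n(4n+2^{4/3}n^{1/3}s)$. These functions are concave because $\kappa'\leq0$. By~\eqref{eq:TW}, they converge pointwise to the differentiable function $\log F_{\mathrm{TW}}$. Their derivatives therefore converge as well.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:vol}}
Let $\lambda$ list the eigenvalues of $-A^\dagger$. The matrices $W_{A,b}(T)$ and $W_{\tilde A,\tilde b}(T)$ are Gram matrices of fixed bases of $E_\lambda$ and $E_r$, respectively. By~\eqref{eq:basic}, the logarithmic derivative of the ratio is $h(\lambda;T)-h(r;T)$, and Theorem~\ref{th:comp} applies.\hfill\qed

\section{Identities for the reproducing kernel}\label{sec:id}

We start with three symmetries. The substitutions $f(t)\mapsto e^{\ri st}f(t)$ for $s\in\R$, $f(t)\mapsto f(Tt)$, and $f(t)\mapsto f(T-t)$ give, in this order,
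\begin{align}
h(\lambda+\ri s\bfo;T)&=h(\lambda;T),& q(\lambda+\ri s\bfo;T)&=e^{\ri sT}q(\lambda;T),\label{eq:mod}\\
h(\lambda;T)&=T^{-1}h(T\lambda;1),& q(\lambda;T)&=T^{-1}q(T\lambda;1),\label{eq:scale}\\
h(-\lambda;T)&=h(\lambda;T).\label{eq:even}
\end{align}

Let $h_j$ and $q_j$ be the values of $h$ and $q$ for the list $\lambda^{(j)}$ obtained by deleting $\lambda_j$; they are zero if $n=1$. Note that they do not depend on $\lambda_j$. The first item below is the familiar effect of one step of the Schur algorithm. The second is in the spirit of the deformation equations of Jimbo, Miwa, M\^ori, and Sato~\cite{JMMS}, but we derive it directly.

\begin{proposition}\label{prop:id}
For every $\lambda\in\C^n$ and $T>0$, the following hold:
\begin{enumerate}
\item For each $j$,
\begin{equation}\label{eq:hyp}
h-h_j=\sqrt{r_j^2+|q-q_j|^2}.
\end{equation}
\item Fix $\sigma\in\C$ with $|\sigma|=1$, and set
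$$
\ell:=h+\re(\sigma q),\quad P_j:=h-h_j+\re\big(\sigma(q-q_j)\big),\quad R_j:=\im\big(\sigma(q-q_j)\big).
$$
If $P_j>0$ for all $j$, then
\begin{equation}\label{eq:pde}
T\re(\sigma q)=n-\sum_{j=1}^n\frac{r_j\,\partial_{r_j}\ell-R_j\,\partial_{\omega_j}\ell}{P_j}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $j$. Let $\phi\in E_\lambda$ be such that $\phi^{(i)}(0)=0$ for $i<n-1$ and $\phi^{(n-1)}(0)=1$. It does not belong to the subspace $E_{\lambda^{(j)}}$, whose elements solve an equation of order $n-1$. Let $g\neq0$ be the component of $\phi$ orthogonal to this subspace. Since $\phi$ is entire in $\lambda_j$ and the subspace does not depend on $\lambda_j$, the numbers $a:=\sigma g(T)$ and $b:=g(0)$ are entire functions of~$\lambda_j$.

With $\nu:=\int_0^T|g|^2$, the kernels of $E_\lambda$ and $E_{\lambda^{(j)}}$ differ by $g(t)\overline{g(s)}/\nu$. Hence,
\begin{equation}\label{eq:ab}
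h-h_j=\frac{|a|^2+|b|^2}{2\nu},\qquad\sigma(q-q_j)=\frac{a\bar b}{\nu},\qquad r_j=\frac{|a|^2-|b|^2}{2\nu},
\end{equation}
where the last equality comes from the first identity of~\eqref{eq:basic} for $\lambda$ and for $\lambda^{(j)}$. This proves item~1.

For item~2, note that~\eqref{eq:ab} gives $P_j=|a+b|^2/(2\nu)$ and
$$
\frac{a-b}{a+b}=\frac{r_j+\ri R_j}{P_j}.
$$
The left hand side is holomorphic in $\lambda_j=r_j+\ri\omega_j$ wherever $P_j>0$. The Cauchy--Riemann equation $\partial_{r_j}(r_j/P_j)=\partial_{\omega_j}(R_j/P_j)$ can be written as
$$
\partial_{\omega_j}R_j=1-\frac{r_j\,\partial_{r_j}P_j-R_j\,\partial_{\omega_j}P_j}{P_j}.
$$
Because $h_j$ and $q_j$ do not depend on $\lambda_j$, we may replace $P_j$ by $\ell$, and $R_j$ by $\im(\sigma q)$, under the derivatives. By~\eqref{eq:mod}, we have $\sum_j\partial_{\omega_j}q=\ri Tq$. Summing over $j$ thus yields~\eqref{eq:pde}.
\end{proof}

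\section{The case of real exponents}\label{sec:real}

For $r\in\R^n$, we write $H:=h(r;T)$ and $Q:=|q(r;T)|$, and we let $H_j$ and $Q_j$ be the same quantities with $r_j$ deleted.

\begin{lemma}\label{lem:sign}
For $r\in\R^n$, we have $(-1)^{n-1}q(r;T)>0$.
\end{lemma}

\begin{proof}
By Rolle's theorem, a nonzero real function in a space with $d$ real exponents has at most $d-1$ real zeros, counted with multiplicity. The function $k_0:=k(\cdot,0)$ is real, and $k_0(0)>0$. Let $t_1,\ldots,t_p$ be its sign changes in $(0,T)$.

Suppose that $p\leq n-2$. The space with exponents $r_1,\ldots,r_{p+2}$ contains a real $f\neq0$ that vanishes at $0,t_1,\ldots,t_p$. These zeros are simple, and $f$ has no others. Thus, $fk_0$ has a constant sign on $(0,T)$, which contradicts $\int_0^Tfk_0=f(0)=0$. Hence, $p=n-1$, so $k_0$ has no further zero and $q=k_0(T)$ has the sign $(-1)^{n-1}$.
\end{proof}

Consequently, $Q$ is positive and real-analytic, and $|q-q_j|=Q+Q_j$ for real exponents. We set
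$$
D_j:=H-H_j,\qquad S_j:=Q+Q_j,\qquad N_j:=D_j-S_j .
$$
By~\eqref{eq:hyp},
\begin{equation}\label{eq:hypreal}
D_j=\sqrt{r_j^2+S_j^2},\qquad\mbox{so that}\qquad N_j\geq0\quad\mbox{and}\quad D_j>|r_j| .
\end{equation}

We will use the following observation three times. Suppose that $y'=s-cy$ on $(0,\infty)$, where $s$ and $c$ are continuous, $s$ has a constant sign, $c\geq2Q$,  and $y$ is bounded near $0$. By~\eqref{eq:scale}, $TQ$ tends to $|q(0;1)|>0$ as $T\to0$, so $\int_0^1c=\infty$. Variation of constants from an initial time tending to $0$ then gives
\begin{equation}\label{eq:voc}
y(T)=\int_0^Ts(t)\exp\Big(-\int_t^Tc\Big)\rrd t .
\end{equation}

\begin{proposition}\label{prop:real}
For every $r\in\R^n$ and $T>0$, there exist $w_1,\ldots,w_n>0$ such that
\begin{enumerate}
\item $\partial_{r_j}(H+Q)=r_jw_j$ for each $j$;
\item $TQ=n-\sum_jw_jN_j$;
\item $T-2\sum_jw_j\geq T/(2n+1)$.
\end{enumerate}
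\end{proposition}

\begin{proof}
We define
$$
w_j(T):=\int_0^T\exp\Big(-\int_t^T(2Q+N_j)\Big)\rrd t ,
$$
so that $0<w_j\leq T$ and $w_j'=1-(2Q+N_j)w_j$.

\step{Proof of item~1.}
By~\eqref{eq:basic}, $D_j'=-(Q-Q_j)S_j$. By~\eqref{eq:hypreal}, $D_jD_j'=S_jS_j'$, so $S_j'=-(Q-Q_j)D_j$. Adding the two, we get
\begin{equation}\label{eq:DS}
(D_j+S_j)'=-(Q-Q_j)(D_j+S_j).
\end{equation}
Let $\pi_j:=\partial_{r_j}(H+Q)=\partial_{r_j}(D_j+S_j)$. Differentiating~\eqref{eq:hypreal} in $r_j$ gives
\begin{equation}\label{eq:dr}
D_j\,\partial_{r_j}H-S_j\,\partial_{r_j}Q=r_j,
\end{equation}
or equivalently, $(D_j+S_j)\,\partial_{r_j}Q=D_j\pi_j-r_j$. Differentiating~\eqref{eq:DS} in $r_j$, we then obtain
$$
\pi_j'=r_j-(D_j+Q-Q_j)\pi_j=r_j-(2Q+N_j)\pi_j .
$$
By~\eqref{eq:scale}, $\pi_j(r;T)=\pi_j(Tr;1)$ is bounded near $T=0$. Thus,~\eqref{eq:voc} gives $\pi_j=r_jw_j$.

\step{Proof of item~2.}
Apply~\eqref{eq:pde} at $\lambda=r$ with $\sigma=(-1)^{n-1}$. By Lemma~\ref{lem:sign}, we have $\ell=H+Q$ on $\R^n$, $R_j=0$, and $P_j=D_j+S_j>0$. The claim follows from item~1 and $r_j^2/(D_j+S_j)=N_j$.

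\step{Proof of item~3.}
Let $z:=T-2\sum_jw_j$. By item~2,
$$
\sum_jw_j'=TQ-2Q\sum_jw_j=Qz,
$$
so $z'=1-2Qz$. Item~2 also shows that $Q\leq n/T$ at every horizon. Hence,~\eqref{eq:voc} yields $z\geq\int_0^T(t/T)^{2n}\rrd t=T/(2n+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $\mu:=\partial_{r_j}H$, which is bounded near $T=0$ by~\eqref{eq:scale}. From $\mu'=-2Q\,\partial_{r_j}Q$ and~\eqref{eq:dr}, we get
$$
(1\pm\mu)'=\frac{2Q}{S_j}(D_j\pm r_j)-\frac{2QD_j}{S_j}(1\pm\mu).
$$
By~\eqref{eq:hypreal} and~\eqref{eq:voc}, $1\pm\mu>0$. For $r=0$, all the $N_j$ vanish, so $Q=n/T$ by Proposition~\ref{prop:real}. Since $H$ is then a multiple of $1/T$ and $H'=-Q^2$, we have $H=n^2/T$.
\end{proof}

\section{Proof of Theorem~\ref{th:comp}}\label{sec:proof}

Throughout this section, $h,q,h_j,q_j$ are evaluated at $\lambda=r+\ri\omega$, and the quantities of Section~\ref{sec:real} are evaluated at $r$. If all the $\omega_j$ are equal, then both inequalities are equalities by~\eqref{eq:mod}. This settles the case $n=1$. Let $n\geq2$, and assume the theorem for $n-1$ exponents. In particular, for all $\lambda$, $T$, and $j$,
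\begin{equation}\label{eq:ind}
h_j\leq H_j\qquad\mbox{and}\qquad h_j+|q_j|\leq H_j+Q_j .
\end{equation}

\subsection{Proof of~\eqref{eq:c1}}
Suppose that $|q|\leq Q$ at some horizon. The function $s\mapsto\sqrt{r_j^2+s^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence, by~\eqref{eq:hyp},~\eqref{eq:hypreal}, and~\eqref{eq:ind},
\begin{equation}\label{eq:chain}
h\leq h_j+\sqrt{r_j^2+(Q+|q_j|)^2}\leq h_j+(|q_j|-Q_j)_++D_j\leq H_j+D_j=H .
\end{equation}
It follows that wherever $h-H>0$, we have $(h-H)'=Q^2-|q|^2<0$. If $h-H$ were positive at some $T_0$, it would thus be at least as large on all of $(0,T_0]$. But by~\eqref{eq:even}, the gradient of $h(\cdot\,;1)$ vanishes at the origin. So by~\eqref{eq:scale}, both $h$ and $H$ are $h(0;1)/T+O(T)$ as $T\to0$. This contradiction proves~\eqref{eq:c1}.

\subsection{Proof of~\eqref{eq:c2}}
Fix $T$, and consider the function of $\lambda$ given by
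$$
\Phi:=h+|q|-H-Q .
$$
By~\eqref{eq:c1}, we have $\Phi\leq|q|-Q$. In particular, near any point where $\Phi\geq0$, the function $q$ does not vanish and $\Phi$ is smooth.

\begin{lemma}\label{lem:key}
Suppose that, at some $\lambda$, we have $\Phi\geq0$ and $r_j\,\partial_{r_j}\Phi\geq0$ for all $j$. Then, at that point,
$$
\frac{T}{2n+1}\big(|q|-Q\big)\leq\frac{H}{2Q}\sum_j|\partial_{\omega_j}\Phi| .
$$
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:id}, with $\sigma$ the value of $\bar q/|q|$ at the given point. There, $\ell$ and $h+|q|$ have the same gradient. By item~1 of Proposition~\ref{prop:real},
\begin{equation}\label{eq:grad}
r_j\,\partial_{r_j}\ell\geq r_j^2w_j\qquad\mbox{and}\qquad\partial_{\omega_j}\ell=\partial_{\omega_j}\Phi .
\end{equation}
From $\Phi\geq0$ and~\eqref{eq:ind}, we obtain
$$
P_j\geq(h+|q|)-(h_j+|q_j|)\geq(H+Q)-(H_j+Q_j)=2Q+N_j\geq2Q .
$$
Since $\sigma q$ is real, we also have $|R_j|\leq|q_j|\leq h_j\leq h\leq H$. Thus,~\eqref{eq:pde} applies and, together with~\eqref{eq:grad}, gives
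\begin{equation}\label{eq:mid}
T|q|\leq n-\sum_jw_j\frac{r_j^2}{P_j}+\frac H{2Q}\sum_j|\partial_{\omega_j}\Phi| .
\end{equation}

Next, $P_j\leq h-h_j+|q-q_j|$. Using~\eqref{eq:hyp}, and then $\Phi\geq0$ and~\eqref{eq:ind} again, we find
\begin{align*}
\frac{r_j^2}{P_j}&\geq h-h_j-|q-q_j|\geq(h+|q|)-(h_j+|q_j|)-2|q|\\
&\geq N_j-2\big(|q|-Q\big).
\end{align*}
We insert this in~\eqref{eq:mid} and subtract the identity $TQ=n-\sum_jw_jN_j$. The result is
$$
\Big(T-2\sum_jw_j\Big)\big(|q|-Q\big)\leq\frac H{2Q}\sum_j|\partial_{\omega_j}\Phi| .
$$
Since $|q|-Q\geq\Phi\geq0$, item~3 of Proposition~\ref{prop:real} completes the proof.
\end{proof}

Suppose now that $\Phi(\lambda^*)=3c>0$ for some $\lambda^*=r^*+\ri\omega^*$. The supremum of $\Phi$ need not be attained, so we penalize, as is customary in comparison principles for first-order equations. Fix $\eta>0$ with $\eta\|r^*\|^2\leq c$. For $\delta>0$ with $\delta\|\omega^*\|^2\leq c$, let
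$$
\Phi_\delta:=\Phi-\eta\|r\|^2-\delta\|\omega\|^2 .
$$
By~\eqref{eq:extremal},~\eqref{eq:c1}, and Proposition~\ref{prop:mono}, we have $\Phi\leq|q|\leq H\leq n^2/T+\sum_j|r_j|$ on $\C^n$. Hence, $\Phi_\delta$ attains its maximum, which is at least $c$, at some point $\lambda^\delta=r^\delta+\ri\omega^\delta$. There,
$$
\eta\|r^\delta\|^2+\delta\|\omega^\delta\|^2\leq\frac{n^2}T+\sum_j|r_j^\delta| .
$$
It follows that $r^\delta$ and $\delta\|\omega^\delta\|^2$ stay bounded as $\delta\to0$, and so $\delta\omega^\delta\to0$.

At $\lambda^\delta$, we have
$$
|q|-Q\geq\Phi\geq c,\qquad r_j^\delta\,\partial_{r_j}\Phi=2\eta(r_j^\delta)^2\geq0,\qquad\partial_{\omega_j}\Phi=2\delta\omega_j^\delta .
$$
The ratio $H/Q$ is continuous in $r$, so it is bounded along $r^\delta$. Applying Lemma~\ref{lem:key} and letting $\delta\to0$, we obtain $c\leq0$. This contradiction proves~\eqref{eq:c2}.

\subsection{The case of equality}
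We first note that equality in either inequality forces both $h=H$ and $|q|=Q$. If $h=H$ at $(\lambda,T)$, then $T$ maximizes $h-H$, so $|q|=Q$ by~\eqref{eq:basic}. If $\Phi=0$ at $(\lambda,T)$, then $\lambda$ maximizes $\Phi$, so Lemma~\ref{lem:key} gives $|q|\leq Q$. Together with $h\leq H$ and $\Phi=0$, this gives the claim.

Assume then that $h=H$ and $|q|=Q$. For each $j$, all the inequalities in~\eqref{eq:chain} are equalities. The first shows that $|q-q_j|=|q|+|q_j|$. The last shows that $\lambda^{(j)}$ gives equality in~\eqref{eq:c1} or~\eqref{eq:c2}. By induction, the entries of $\lambda^{(j)}$ have a common imaginary part. For $n\geq3$, this implies that all the $\omega_j$ are equal.

It remains to treat $n=2$. For a single exponent $\lambda_i$, the number $q$ is a positive multiple of $e^{\ri\omega_iT}$. Since $q_1$ and $q_2$ are both negative multiples of $q$, we have $e^{\ri\omega_1T}=e^{\ri\omega_2T}$. Suppose that $\upsilon:=\omega_1-\omega_2\neq0$. Set $s:=r_1+r_2$ and
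$$
\alpha:=\int_0^Te^{2r_1t}\rrd t,\quad\beta:=\int_0^Te^{2r_2t}\rrd t,\quad\gamma:=\int_0^Te^{st}\rrd t,\quad\tau:=\frac{s^2}{s^2+\upsilon^2}<1 .
$$
Because $e^{\ri\upsilon T}=1$, the inner product of $e^{\lambda_1t}$ and $e^{\lambda_2t}$ is $\gamma s/(s+\ri\upsilon)$. Inverting the Gram matrices, we obtain
$$
\kappa(\lambda;T)(\alpha\beta-\tau\gamma^2)=\alpha+\beta-2\tau\gamma,\qquad
\kappa(r;T)(\alpha\beta-\gamma^2)=\alpha+\beta-2\gamma,
$$
where the second identity reads $0=0$ if $r_1=r_2$. Subtract $\tau$ times the second identity from the first. Since $\kappa(\lambda;T)=\kappa(r;T)$, this gives $\kappa(r;T)=1/\alpha+1/\beta$, that is, $H=H_1+H_2$. By~\eqref{eq:hypreal}, the equality $D_1=H_2$ reads $r_1^2+(Q+Q_1)^2=r_1^2+Q_2^2$, so $Q+Q_1=Q_2$. By symmetry, $Q+Q_2=Q_1$. Thus, $Q=0$, which contradicts Lemma~\ref{lem:sign}. We conclude that $\omega_1=\omega_2$, and the induction is complete.\hfill\qed

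\end{document}
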